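\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Qpow}{Q^{\mathrm{pow}}}
\newcommand{\Qcap}{Q^{\mathrm{cap}}}
\newcommand{\Qmix}{Q^{\mathrm{mix}}}

\title{Near-Optimal Twisting in Graph-Based Importance Sampling for the Pairwise Distortion Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise distortion distribution (PDD) of a source gives bounds on its quantization error and intrinsic dimension, but its informative values are probabilities of rare events. Chen, Nuzman and Jalali estimate them with a random walk on a spanning tree of the data, in which an edge leading to $n$ points has weight $n^\tau$. We ask which edge weights are best, and obtain three results. First, the capped weights $\min\{n,M\}$ compete with all other weights, on every data set and every tree. If some weights reach relative error $\epsilon$ with $K$ walks, then a cap reaches error $5\epsilon$ with $O(\epsilon^{-3}\min\{\Lambda,K\}K)$ walks, where $\Lambda$ is the ratio of the largest to the average number of close partners of a point. Second, on the minimum spanning tree of $N$ uniform points in a square, a PDD value $F\asymp N^{a-1}$, $0<a<1$, takes $O(1)$ capped walks, but at least $F^{-1/2+o(1)}$ walks with weights $n^\tau$, for every $\tau\in[0,1]$. Third, on uniform random trees we find the exact cost exponent of the weights $n^\tau$. The cost is $F^{-\tau}(NF)^{\csc(\pi/(2\tau))-1+o(1)}$ for $\tau>1/2$, quasi-polynomial at $\tau=1/2$, and stretched exponential for $\tau<1/2$.
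\end{abstract}

\section{Introduction}\label{sec:intro}

The frequency of close pairs in a data set is one of the oldest tools for measuring the complexity of a source. Its decay at small distances defines the correlation dimension \citep{gp83}. \citet{nuzman26} extended it to general distortion measures as the pairwise distortion distribution (PDD) $F(r)$, and showed that it yields a lower bound on the error of random codebook quantization. For a codebook of size $L$, the values that matter are those with $F(r)\approx1/L$. Uniform sampling needs on the order of $1/F(r)$ pairs to estimate such a value, which is expensive at high rates.

To reduce this cost, \citet{chen26} proposed graph-based importance sampling. They build an approximate minimum spanning tree (MST) of the data and take the two ends of a non-backtracking walk on it as the sampled pair. An edge that leads to $n$ points is given the weight $n^\tau$. At $\tau=1$ the pair is uniform, and lowering $\tau$ shortens the walk. They choose $\tau$ adaptively and report clear gains in experiments, without a bound on the number of walks required. Their estimator remains unbiased under any positive edge weights. This raises a question that, to our knowledge, has not been studied: which weights are best, and how close do the powers come?

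Several lines of work are related. Reweighting a random descent in a tree goes back to \citet{knuth75}. \citet{cd18} showed that the sample size needed for importance sampling is governed by the typical likelihood ratio under the target distribution, and we use their method throughout. Samplers of close points with proven guarantees can be built by hashing \citep{cs17}, but they need a hash family suited to the distortion measure, whereas the walk needs only the tree. None of these works compares weights on a given tree.

The answer we find is to cap the weights: replace $n^\tau$ by $\min\{n,M\}$. Both choices discourage the walk from leaving the neighborhood of its starting point. A power, however, also biases every choice between two small branches, and these biases accumulate along the path. A cap leaves those choices as they were.

The contributions of this paper are the following.
\begin{itemize}
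\item We bound the error of the capped walk from above, and that of every weighted walk from below, by the same combinatorial quantity. It follows that a single sampler with no tuning parameter competes, at every radius, with the best weights for that radius.
\item For uniform planar data and their MST, we prove that a constant number of capped walks suffices, while power weights give at most a quadratic speedup over uniform sampling, up to logarithms.
\item For uniform random trees, we compute the cost exponent of power weights in closed form and find a phase transition at $\tau=1/2$.
\end{itemize}

\section{Weighted Walks}\label{sec:walks}

Let $V$ be a set of $N\ge2$ data points with a symmetric distortion measure $\rho$. Fix a radius $r$ and let
\[
A=\{(x,y)\in V^2:\ x\ne y,\ \rho(x,y)\le r\}
\]
be the set of \emph{close pairs}, assumed nonempty. A point has on average $m=|A|/N$ close partners, and the PDD of the data set at $r$ is $F=m/(N-1)$. We write $\Lambda m$ for the largest number of close partners of any point, and $U$ for the uniform distribution on $A$.

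Let $T$ be a tree on $V$. Deleting an edge $uv$ leaves two components, which we call \emph{branches}. The size of the branch containing $v$ is denoted $n_{u\to v}$.

\begin{definition}[Weighted walk]\label{def:walk}
Give each directed edge a weight $w_{u\to v}>0$. At a vertex $u$, the options of the walk are to stop, with weight $1$, or to move to a neighbor $v$, with weight $w_{u\to v}$. One option is excluded: stopping, at the starting vertex, and stepping back, at every later vertex. The walk chooses among the remaining options in proportion to their weights. We write $Q(y|x)$ for the probability that the walk from $x$ stops at $y$. The \emph{power walk} $\Qpow_\tau$ and the \emph{capped walk} $\Qcap_M$ have the respective weights
\[
w_{u\to v}=n_{u\to v}^{\tau}\quad(0\le\tau\le1),
\qquad
w_{u\to v}=\min\{n_{u\to v},M\}\quad(M\ge1).
\]
\end{definition}

The power walk is the sampler of \citet{chen26}. General weights may depend on $r$ and on all the pairwise distortions. We also use the mixture
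\[
\Qmix=\frac1J\sum_{j=0}^{J-1}\Qcap_{2^j},\qquad J=1+\lceil\log_2N\rceil,
\]
which draws a new cap for each walk. The value $\Qmix(y|x)$ is computed from $J$ products along the path from $x$ to $y$. Mixing proposals in this way is a standard device \citep{hesterberg95}.

Given $K$ independent walks with uniform starting points $x_k$ and end points $y_k$, the unbiased estimator of $F$ is
\[
\widehat F=\frac1K\sum_{k=1}^K\frac{\one\{(x_k,y_k)\in A\}}{(N-1)\,Q(y_k|x_k)} .
\]

\begin{definition}[Error and cost]
The error of $Q$ is $\err_K(Q)=\E|\widehat F/F-1|$, where the expectation is over the walks. Its cost $K_\epsilon(Q)$ is the least $K$ with $\err_K(Q)\le\epsilon$.
\end{definition}

Throughout, $0<\epsilon<1$. The cost counts walks, that is, distortion evaluations after the tree is built. The error is at most the coefficient of variation used by \citet{chen26}, so our lower bounds also hold for that criterion. Our upper bounds concern $\err_K$ only.

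For a set $B$ of pairs, let $Q(B)=N^{-1}\sum_{(x,y)\in B}Q(y|x)$. On $A$, the likelihood ratio of $U$ to the sampling distribution is $R(x,y)=1/(mQ(y|x))$. The next lemma is a variant of the bounds of \citet{cd18}. All proofs are collected in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:is}
For every $s>0$ and every $B\subseteq A$,
\[
2\big(U(B)-KQ(B)\big)\ \le\ \err_K(Q)\ \le\ \sqrt{s/K}+2U(R>s).
\]
In particular, $\err_K(Q)\ge U(R>2K)$.
\end{lemma}

\section{Cut-based Error Bounds}\label{sec:bounds}

The performance of the best weights is governed by how many close pairs stay together when the tree is cut into pieces.

\begin{definition}[$M$-cut]
A vertex set $S$ is an \emph{$M$-cut} if $|S|\le2N/M$, and every component of $T-S$ has fewer than $M$ vertices and at most two edges leaving it. We write $\sigma(S)$ for the fraction of close pairs whose path in $T$, including its ends, meets $S$.
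\end{definition}

Decompositions of this kind are familiar from data structures for trees \citep{frederickson97}. Two lemmas connect them with walks. The first says that a capped walk reaches every point of its piece with probability of order at least $1/M$, whatever the shape of the piece.

\begin{lemma}\label{lem:cap}
Let $C$ be a connected set of at most $M$ vertices with at most two edges leaving it. Then $\Qcap_M(y|x)\ge e^{-3}/M$ for all distinct $x,y\in C$.
\end{lemma}

The second says that a weighted walk retains almost no information about its starting point once it passes through $S$.

\begin{lemma}\label{lem:forget}
For every weighted walk $Q$ and every vertex set $S$, there is a function $g\ge0$ with $\sum_yg(y)\le2|S|$ such that $Q(y|x)\le g(y)$ whenever the path from $x$ to $y$ meets $S$.
\end{lemma}

\begin{theorem}[Cut-based error bounds]\label{thm:cut}
Every tree has an $M$-cut for every real $M\ge1$. For any $M$-cut $S$, any $K$ and any weighted walk $Q$,
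\begin{align}
\err_K(\Qcap_M)&\le2\sigma(S)+\sqrt{\frac{e^3M}{mK}},\label{eq:upper}\\
\err_K(Q)&\ge\frac23\left(\sigma(S)-8\min\{\Lambda,K\}\frac{mK}{M}\right).\label{eq:lower}
\end{align}
If $M$ is a power of two, \eqref{eq:upper} also holds for $\Qmix$, with $e^3$ replaced by $e^3J$.
\end{theorem}

Comparing the two bounds answers our question.

\begin{corollary}[Near-optimality of the cap]\label{cor:opt}
Let $K^*$ be the minimum of $K_\epsilon(Q)$ over all weighted walks on $T$, and let $\kappa=\min\{\Lambda,K^*\}$. Then
\[
\min_MK_{5\epsilon}(\Qcap_M)\le650\,\epsilon^{-3}\kappa K^*,
\qquad
K_{5\epsilon}(\Qmix)\le650\,J\epsilon^{-3}\kappa K^* .
\]
\end{corollary}

Nothing is assumed about the source, its dimension, or the degrees of the tree, and $\rho$ need not be a metric. When no point has many more close partners than average, the cap is optimal up to constant factors in cost and accuracy. In all cases its cost is at most quadratic in the optimum. The sampler $\Qmix$ does not depend on $r$, so one set of walks can be used for the whole PDD curve, with no schedule of twists.

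Theorem~\ref{thm:cut} also identifies data for which no tree helps. Suppose that $M>1$ and that every partition of $V$ into parts of fewer than $M$ points separates at least half of the close pairs. Then $\sigma(S)\ge1/2$, and \eqref{eq:lower} gives $K_{1/4}(Q)\ge M/(64\Lambda m)$ for every tree and all weights. If $M\asymp N$ and $\Lambda=O(1)$, this has the order $1/F$ of uniform sampling.

\section{Cost of Power Weights}\label{sec:power}

We now show that power weights have no such optimality property, even on very simple random data. In both models below we fix $a\in(0,1)$, set $r=N^{a/2}$ and let $N\to\infty$. In both, $m$ is of order $r^2=N^a$ in probability, so uniform sampling has cost of order $1/F\asymp N^{1-a}$.

We say that the capped walk has \emph{bounded cost} if for all $\epsilon,\eta\in(0,1)$ there are constants $\lambda$ and $C$ such that, for all large $N$,
\[
\Prob\big(K_\epsilon(\Qcap_{\lambda r^2})\le C\ \text{ and }\ K_\epsilon(\Qmix)\le C\log N\big)\ge1-\eta .
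\]

\subsection{Uniform planar data}

\begin{theorem}[Planar MST]\label{thm:plane}
Let $V$ consist of $N$ independent uniform points of $[0,\sqrt N]^2$, let $\rho$ be Euclidean distance, and let $T$ be the exact MST. The capped walk has bounded cost. For each fixed $\epsilon$, with probability tending to one, all $\tau\in[0,1]$ satisfy
\begin{equation}\label{eq:plane}
K_\epsilon(\Qpow_\tau)\ge\max\left\{\frac{N^{(1-a)\tau}}{\log^3N},\
\frac1{N^2}\exp\left(\frac{N^{a(1/2-\tau)}}{\log^4N}\right)\right\}.
\end{equation}
Consequently $\min_\tau K_\epsilon(\Qpow_\tau)\ge N^{(1-a)/2}/(\log N)^{O(1)}$ with probability tending to one.
\end{theorem}

The two terms describe two ways to fail. With a large $\tau$, the walk rarely stays near its starting point. With a small $\tau$, it almost never reaches points that lie deep inside a branch, and the estimate is typically too low. The theorem concerns radii at which a point has many close partners. It does not argue against a small $\tau$ at the nearest-neighbor scale.

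\subsection{Uniform random trees}

Let $T$ be uniform among the $N^{N-2}$ labeled trees, and let $\rho$ be the number of edges between two vertices. This is also a data set under squared error. Fix a root, and represent each vertex by the indicator vector of the edges on its path to the root. Then $\rho(x,y)=\|x-y\|_2^2$, and the MST of the data is $T$.

\begin{theorem}[Cosecant law]\label{thm:tree}
On the uniform random tree, the capped walk has bounded cost. For fixed $\epsilon$ and $\tau$, the cost $K=K_\epsilon(\Qpow_\tau)$ satisfies, in probability,
\begin{align*}
\frac{\log K}{\log N}&\to(1-a)\tau+a\left(\csc\frac{\pi}{2\tau}-1\right)&&\text{if }\tfrac12<\tau\le1,\\
\frac{\log K}{\log^2N}&\to\frac{a^2}{4\pi}&&\text{if }\tau=\tfrac12,\\
\frac{\log\log K}{\log N}&\to a\left(\tfrac12-\tau\right)&&\text{if }0\le\tau<\tfrac12.
\end{align*}
\end{theorem}

At $\tau=1$, the first limit and its derivative in $\tau$ both equal $1-a$. A suitable power therefore does beat uniform sampling by a polynomial factor, in line with the gains observed by \citet{chen26}. The best exponent lies strictly between $(1-a)/2$ and $1-a$. For example, at $a=1/2$ uniform sampling needs about $N^{0.5}$ pairs, and the best power, $\tau\approx0.81$, needs about $N^{0.441}$. The cap needs $O(1)$.

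\section{Conclusion}

Among all edge weights for graph-based importance sampling, capped branch sizes are near-optimal on every data set, and a random cap removes the tuning at a logarithmic cost. Power weights can be polynomially worse even when tuned. In both of our models they are worse than uniform sampling once $\tau<1/2$. Theorem~\ref{thm:cut} reduces the analysis of the method to the quantity $\sigma(S)$. Determining it for the MST of uniform data in three or more dimensions is left open, since our percolation argument is planar.

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:is}: error of importance sampling}

Set $R=0$ outside $A$. Then $Z=\widehat F/F$ is the average of $K$ independent copies of $R$ under the sampling distribution, and $\E[R\one_B]=U(B)$ for $B\subseteq A$. The average of the terms $R\one\{R\le s\}$ has variance at most $s/K$. The average of the terms $R\one\{R>s\}$ is nonnegative with mean $U(R>s)$, so its mean absolute deviation is at most $2U(R>s)$. This proves the upper bound.

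Let $H$ be the event that some sampled pair lies in $B$. Since $\E Z=1$,
\[
\E|Z-1|=2\E(Z-1)_+\ge2\big(\E[Z\one_H]-\Prob(H)\big)\ge2\big(U(B)-KQ(B)\big).
\]
For $B=\{R>2K\}$ we have $Q(B)\le U(B)/(2K)$, which gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:cap}: the capped walk inside a piece}

Let $x=v_0,\dots,v_k=y$ be the path, which lies in $C$. Put $n_i=n_{v_{i-1}\to v_i}$ and $w_i=\min\{n_i,M\}$. Let $b_i$ be $1$ plus the total weight of the edges from $v_i$ to vertices off the path, and let $Z_i$ be the total weight of the options available at $v_i$. Then $Z_i\le M+b_i\le Me^{b_i/M}$, and
\[
\Qcap_M(y|x)=\frac{w_1}{Z_0}\cdots\frac{w_k}{Z_{k-1}}\cdot\frac1{Z_k}
=\frac1{Z_0}\prod_{i=1}^k\frac{w_i}{Z_i}.
\]
If $n_i\le M$, the cap changes no available weight at $v_i$, so $Z_i=n_i=w_i$. Otherwise $w_i=M$. In both cases $w_i/Z_i\ge e^{-b_i/M}$, and hence
\[
\Qcap_M(y|x)\ge\frac1M\exp\Big(-\frac1M\sum_{i=0}^kb_i\Big).
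\]
Consider the branches hanging off the path. Those contained in $C$, together with the path vertices, contribute at most $|C|\le M$ to $\sum b_i$. Every other one, taken with its attaching edge, contains an edge leaving $C$. There are thus at most two others, and each contributes at most $M$. So $\sum b_i\le3M$. \qed

\subsection{Proof of Lemma~\ref{lem:forget}: walks through a vertex set}

Fix $u\in S$. Let $w_o$ be the weight of option $o$ at $u$, and let $W=\sum_ow_o$. When option $o'$ is excluded, option $o\ne o'$ has probability $w_o/(W-w_{o'})$. Let $\bar p(o)$ be the maximum of this over $o'\ne o$, and let $o^*$ be an option of largest weight. For $o\ne o^*$ the maximum is attained at $o'=o^*$, so these values of $\bar p$ sum to $1$. Since $\bar p(o^*)\le1$, we get $\sum_o\bar p(o)\le2$.

Once $o$ is chosen at $u$, the end point has a distribution $\pi_o$ that does not depend on the past of the walk. Put $g_u=\sum_o\bar p(o)\pi_o$, which has total mass at most $2$. If $u$ is on the path from $x$ to $y$, a walk from $x$ to $y$ must visit $u$, so $Q(y|x)\le g_u(y)$. Take $g=\sum_{u\in S}g_u$. \qed

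\subsection{Proof of Theorem~\ref{thm:cut}: cut-based error bounds}

Root $T$ arbitrarily. While possible, mark a deepest vertex whose remaining subtree has at least $M$ vertices, and delete that subtree. At most $N/M$ vertices are marked, and removing them from $T$ leaves components of fewer than $M$ vertices. Let $S$ consist of the marked vertices and their pairwise lowest common ancestors. This at most doubles the number of vertices, and $S$ is closed under taking lowest common ancestors.

A component of $T-S$ has at most one edge leaving it upward. It also has at most one leaving it downward, since the lower ends of two such edges would be vertices of $S$ whose lowest common ancestor lies in the component. Thus $S$ is an $M$-cut.

Now let $S$ be any $M$-cut. By Lemma~\ref{lem:cap}, the capped walk has $R\le e^3M/m$ on every close pair whose path avoids $S$. Lemma~\ref{lem:is} gives \eqref{eq:upper}. All caps $M\ge N$ define the same walk, so $\Qmix\ge\Qcap_M/J$ for every power of two $M$. This gives the claim about $\Qmix$.

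For \eqref{eq:lower}, write $\beta=\err_K(Q)$, take $g$ from Lemma~\ref{lem:forget}, and let $Y=\{y:g(y)\ge1/(2Km)\}$. Since $\sum g\le4N/M$, we have $|Y|/N\le8mK/M$. A close pair $(x,y)$ whose path meets $S$ has either $R(x,y)>2K$ or $y\in Y$. By Lemma~\ref{lem:is},
\[
\sigma(S)\le\beta+U(y\in Y).
\]
We bound the last term in two ways. By the definition of $\Lambda$, it is at most $\Lambda|Y|/N$. By the symmetry of $A$, it equals $U(B)$ for $B=\{(x,y)\in A:x\in Y\}$. The starting point is uniform, so $Q(B)\le|Y|/N$, and Lemma~\ref{lem:is} gives $U(B)\le\beta/2+K|Y|/N$. Therefore
\[
\sigma(S)\le\tfrac32\beta+8\min\{\Lambda,K\}\,mK/M,
\]
which is \eqref{eq:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:opt}: near-optimality of the cap}

Let $Q$ attain $K^*$. Since $R\ge1/m$ on $A$ and $U(R>2K^*)\le\epsilon<1$, we have $2mK^*\ge1$. Hence $M_0=16\kappa mK^*/\epsilon\ge1$. Let $M$ be the power of two in $[M_0,2M_0)$, and let $S$ be an $M$-cut. Then \eqref{eq:lower} gives $\sigma(S)\le2\epsilon$. By \eqref{eq:upper}, the capped walk has error at most $5\epsilon$ whenever $K\ge32e^3\kappa K^*/\epsilon^3$, and $32e^3<643$. For $\Qmix$ this threshold is multiplied by $J$. \qed

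\subsection{Proof of Theorem~\ref{thm:plane}: planar MST}

Call a close pair \emph{$M$-local} if both of its points lie in one branch of at most $M$ vertices. Let $\theta(M)$ be the fraction of close pairs that are not $M$-local. A branch has one edge leaving it, so Lemmas~\ref{lem:is} and \ref{lem:cap} give \eqref{eq:upper}, and its version for $\Qmix$, with $\theta(M)$ in place of $\sigma(S)$. Bounded cost therefore follows once $r^2/m$ is bounded in probability and
\begin{equation}\label{eq:local}
\lim_{\lambda\to\infty}\limsup_{N\to\infty}\Prob\big(\theta(\lambda r^2)>\eta\big)=0\qquad\text{for every }\eta>0.
\end{equation}
Here $|A|$ has mean $(\pi+o(1))Nr^2$ and variance $O(Nr^4)$, so $m/r^2\to\pi$ in probability.

To prove \eqref{eq:local}, we confine the MST with percolation circuits, an idea used by \citet{alexander96} and \citet{abnw99}. We need the following consequence of the box-crossing estimates for critical continuum percolation \citep{roy90,alexander96,att18}. There are $\delta,c_0>0$ with this property. Place a closed disc of diameter $\delta$ at each point of a planar Poisson process of unit intensity, and call the union of the discs occupied and its complement vacant. For all large $t$, the annulus with radii $t$ and $2t$ contains an occupied circuit around its center with probability at least $c_0$. The same holds for a vacant circuit.

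\emph{Step 1: two facts about the MST.} Call a segment between data points \emph{short} if its length is at most $\delta$, and call the components of the graph of short segments \emph{clusters}. The MST path between two points minimizes the longest edge, so each cluster is connected in $T$.

Next, if an edge $uv$ of $T$ meets a short segment $u'v'$, then $u$ or $v$ belongs to the cluster of $u'$. Otherwise $|uu'|$ and $|vv'|$ both exceed $\delta\ge|u'v'|$. Since the segments meet,
\[
|uu'|+|vv'|\le|uv|+|u'v'|.
\]
Then $uv$ is strictly the longest edge of the cycle $u,u',v',v$, which is impossible for an edge of the MST.

\emph{Step 2: three circuits enclose a branch.} Around a point $z$, consider the annuli with radii $(t,2t)$, $(4t,8t)$ and $(16t,32t)$, where $t>\delta$. Suppose that they contain an occupied, a vacant and an occupied circuit, in that order. The occupied circuits yield closed polygons $O_1,O_2$ of short segments that wind around $z$ and stay within $\delta$ of their annuli. Let $C_1,C_2$ be their clusters. No short segment meets the vacant circuit, so $C_1$ lies inside it and $C_2$ outside it.

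Let $I_1$ consist of $C_1$ and the data points in the component of $\mathbb R^2\setminus O_1$ that contains $z$. Let $I_2$ consist of $C_2$ and the data points in the unbounded component of $\mathbb R^2\setminus O_2$. These sets lie on opposite sides of the vacant circuit, so they are disjoint.

Each $I_i$ is connected in $T$. Indeed, follow the tree path from a point of $I_i$ up to its first vertex in $C_i$. By Step~1, no edge before the last one meets $O_i$, so all vertices of this path lie in $I_i$. Two disjoint subtrees are separated by some edge of $T$. The branch on the side of $I_1$ contains every data point at distance less than $t-\delta$ from $z$, and none at distance more than $32t+\delta$.

\emph{Step 3: locality.} Tile the square with equal square cells of side between $r/2$ and $r$. Fix an integer $q$ and put $L=4\cdot64^q$. Call a cell with center $z$ \emph{good} if the disc of radius $Lr$ around $z$ lies in the square and holds at most $4L^2r^2$ data points, and the circuits of Step~2 exist for some $t=4\cdot64^ir$ with $0\le i<q$. A close pair whose first point is in a good cell lies within $3r$ of $z$, so it is $4L^2r^2$-local.

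Inside such a disc, the data are within total variation distance $\pi L^2r^2/N=o(1)$ of a Poisson process. This is because $\mathrm{Bin}(N,p)$ is within distance $p$ of $\mathrm{Poisson}(Np)$ \citep{bh84}. For the Poisson process and large $r$, the events in the $3q$ annuli are independent. Hence the probability that a cell is not good, averaged over cells, is at most $(1-c_0^3)^q+o(1)$.

There are $O(N/r^2)$ cells, and the number of close pairs starting in a cell has second moment $O(r^8)$. By Cauchy--Schwarz, the expected number of close pairs starting in cells that are not good is at most
\[
CNr^2\sqrt{(1-c_0^3)^q+o(1)},
\]
with $C$ absolute. Markov's inequality gives \eqref{eq:local}.

From now on let $M=r^2\log N<N/2$, so that $\theta(M)\to0$ in probability, and let $Q=\Qpow_\tau$. Branches of at most $M$ vertices are nested or disjoint. Root each maximal one at its vertex on the attaching edge. The path of an $M$-local pair stays in one of these rooted trees, first ascending and then descending.

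\emph{Step 4: the first term of \eqref{eq:plane}.} Let $B_1$ be the set of $M$-local pairs $(x,y)$ whose \emph{reverse} probability satisfies $Q(x|y)\ge N^{-3}$. Let $B_2$ be the set of close pairs with $Q(y|x)<N^{-3}$. If an $M$-local pair is not in $B_1$, its reverse is in $B_2$. Thus $U(B_1\cup B_2)\ge(1-\theta(M))/2$. Also $Q(B_2)\le N^{-2}$.

To bound $Q(B_1)$, fix a point $x$ that starts some pair of $B_1$, and let $x=u_0,u_1,\dots$ be its ancestors. Among all $y$ with $(x,y)\in B_1$, choose $y^*$ whose lowest common ancestor $u_j$ with $x$ is highest. Let $W_i$ be $1$ plus the total weight of the edges from $u_i$ to its children other than $u_{i-1}$. A planar MST has degrees at most $6$, so $W_i\le6M^\tau$.

The walk from $y^*$ to $x$ descends through $u_{j-1},\dots,u_1$, and at $u_i$ it takes the required step with probability at most $(1+W_i/M^\tau)^{-1}$. Using $Q(x|y^*)\ge N^{-3}$ and $\log(1+t)\ge t/4$ on $[0,6]$, we get
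\[
\sum_{i=0}^jW_i\le12M^\tau+4M^\tau\sum_{i=1}^{j-1}\log\Big(1+\frac{W_i}{M^\tau}\Big)\le12(1+\log N)M^\tau .
\]
A walk from $x$ that produces a pair of $B_1$ must decline the upward edge at one of $u_0,\dots,u_j$. That edge has weight at least $(N/2)^\tau$, so this happens at $u_i$ with probability at most $W_i/(N/2)^\tau$. Hence $Q(B_1)\le24(1+\log N)(M/N)^\tau$, and Lemma~\ref{lem:is} gives
\[
\err_K(Q)\ge1-\theta(M)-50K(1+\log N)(M/N)^\tau .
\]
Since $(M/N)^\tau\le N^{-(1-a)\tau}\log N$, the first term of \eqref{eq:plane} follows for all $\tau$ at once.

\emph{Step 5: the second term of \eqref{eq:plane}.} With probability tending to one, a tiling by squares of side about $\frac14\log N$ has no empty cell, and then every edge of $T$ has length at most $\log N$. The expected number of pairs at distance below $r/\log N$ is $o(Nr^2)$. So all but a fraction $o(1)$ of the close pairs are $M$-local and have a path of at least $h=r/\log^2N$ edges.

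In at least one of its two orientations, such a path descends through $h/2$ edges or more. Let $B_3$ be the set of these ordered pairs, so that $U(B_3)\ge1/2-o(1)$. At each interior vertex of the descent, the walk continues with probability at most $(1+M^{-\tau})^{-1}\le\exp(-M^{-\tau}/2)$. Therefore, for large $N$,
\[
Q(B_3)\le N\exp\Big(-\frac{h}{5M^\tau}\Big)\le N\exp\Big(-\frac{N^{a(1/2-\tau)}}{5\log^3N}\Big).
\]
Lemma~\ref{lem:is} gives the second term for all $\tau$ at once.

Finally, if $N^{a(1/2-\tau)}\ge3\log^5N$, the second term is at least $N$. Otherwise the first term is at least $N^{(1-a)/2}(3\log^5N)^{-(1-a)/a}/\log^3N$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}: cosecant law}

A Galton--Watson (GW) tree with $\mathrm{Poisson}(1)$ offspring has size $n$ with probability
\[
p_n=e^{-n}n^{n-1}/n!\sim(2\pi)^{-1/2}n^{-3/2}.
\]
We use two classical facts \citep[see][]{pitman98}. First, $k+1$ independent such trees, conditioned on total size $N$, have the shape of a uniform ordered forest of $k+1$ rooted trees on $N$ labels. Second, the conditioning event has probability $(k+1)p_N\prod_{i=1}^k(1-i/N)$.

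The total size $S_i$ of $i$ independent GW trees satisfies $\Prob(S_i>t)\le Ci/\sqrt t$ and $\Prob(S_i\le t)\le e^{-ci/\sqrt t}$ for $t\ge1$. The Borel--Cantelli lemma along powers of two gives
\begin{equation}\label{eq:S}
S_i=i^{2+o(1)}\qquad\text{almost surely.}
\end{equation}

\emph{Step 1: the tree seen from a close pair.} The description below is a two-point form of the fringe limit of \citet{aldous91}. We derive it because the distance between the points grows with $N$.

A given path with $k$ edges lies in $(k+1)N^{N-k-2}$ labeled trees. So the expected number of ordered pairs at distance $k$ is $(k+1)N\prod_{i=1}^k(1-i/N)$, and $\E|A|\sim Nr^2/2$. Deleting the edges of the path $x=v_0,\dots,v_k=y$ gives a bijection between trees with such a marked pair and ordered forests of $k+1$ rooted trees.

Let $\omega$ be a sequence of $k+1$ unlabeled rooted trees of total size $\Sigma<N/2$. Let $P(\omega)$ be its probability under independent GW trees. Say that a pair has \emph{type} $(k,j,\omega)$ if its forest is obtained from $\omega$ by attaching one more branch, of size $N-\Sigma$, at $v_j$.

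In a GW tree, the numbers of branches of the various shapes at the root are independent Poisson variables. No branch of size $N-\Sigma$ occurs in $\omega$, so attaching one multiplies the probability by $p_{N-\Sigma}$. Combining this with the facts above,
\begin{equation}\label{eq:palm}
\E\,\#\{\text{pairs of type }(k,j,\omega)\}=N\,P(\omega)\,\frac{p_{N-\Sigma}}{p_N}.
\end{equation}
The last ratio is $1+o(1)$ uniformly for $\Sigma\le r\sqrt N$. This event has $P$-probability $1-o(1)$ uniformly for $k\le r$.

Define the \emph{ideal model} by choosing $(k,j)$ uniformly subject to $1\le k\le r$ and $0\le j\le k$, and then drawing $\omega$ from $P$. Summing \eqref{eq:palm} shows that the types with $\Sigma\le r\sqrt N$ account for all but $o(Nr^2)$ of $\E|A|$. Hence a property that fails with probability $\gamma$ in the ideal model fails for an expected number of at most $(\gamma+o(1))Nr^2/2$ close pairs.

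\emph{Step 2: the order of $m$, and the capped walk.} By Markov's inequality, $m/r^2$ is bounded in probability. For the converse, take $k=\lfloor r/2\rfloor$ and $j=0$ in \eqref{eq:palm}. Each $y$ is the second point of at most one such pair, because $x$ must be the vertex at distance $k$ from $y$ on the path to a centroid of $T$.

Fix $\eta<1/4$ and put $h=\lceil\eta r\rceil$. The number of vertices in generations $1,\dots,h$ of $\omega$ has mean $(k+1)h\ge\eta r^2/2$ and variance at most $(k+1)h^3$. All of them are close partners of $y$. By Chebyshev's inequality and \eqref{eq:palm}, the expected fraction of vertices with fewer than $\eta r^2/4$ close partners is at most $9\eta+o(1)$. Thus $\Prob(m<\eta r^2/8)\le18\eta+o(1)$, and $r^2/m$ is bounded in probability.

A pair of type $(k,j,\omega)$ lies in a branch of size $\Sigma$, and $\Sigma/r^2$ is bounded in probability in the ideal model. Step~1 and Markov's inequality give \eqref{eq:local}, so the capped walk has bounded cost. In the same way, any property of probability $1-o(1)$ in the ideal model holds for a fraction of close pairs that tends to one in probability.

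\emph{Step 3: the probability of a path.} Work in the ideal model and put $\ell=k-j$. With probability tending to one, $j\ge1$, $\ell\ge r/\log N$ and $\Sigma\le r^2\log N$. For each tree of $\omega$, let $n_1,n_2,\dots$ be the sizes of the subtrees at the children of its root, and set
\[
X=1+\sum_cn_c,\qquad W=1+\sum_cn_c^\tau .
\]
Let $(X_i,W_i)$, $1\le i\le\ell$, be these values at $v_k,v_{k-1},\dots,v_{j+1}$, in that order. They are the first $\ell$ terms of an i.i.d.\ sequence independent of $\ell$. Put $S_i=X_1+\dots+X_i$, and let $W'$ be the sum of the values $W$ at $v_0,\dots,v_j$.

At $v_0,\dots,v_{j-1}$, the forward edge has weight at least $(N/2)^\tau$. The power walk therefore reaches $v_j$ with probability at least $\exp(-2W'/N^\tau)$. At $v_j$, the required edge has weight $S_\ell^\tau$, and the available weights sum to between $(N/2)^\tau$ and $2N^\tau+W'$. From $v_{j+1}$, the walk ends at $y$ with probability $e^{-D_\ell}$, where
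\[
D_\ell=\log W_1+\sum_{i=2}^{\ell}\log\big(1+W_i/S_{i-1}^\tau\big).
\]
Hence
\begin{equation}\label{eq:path}
-\log\Qpow_\tau(y|x)=\tau\log(N/S_\ell)+D_\ell+O(1+W'/N^\tau).
\end{equation}
By \eqref{eq:S}, $\log S_\ell/\log N\to a$ in probability. The mean of $W'\one\{\Sigma\le r^2\log N\}$ is at most $(r+1)(1+\sum_{n\le r^2\log N}p_nn^\tau)$. It follows that $W'/N^\tau\to0$ in probability when $\tau\ge1/2$, and that $W'/N^\tau=o(r^{1-2\tau})$ in probability when $\tau<1/2$.

\emph{Step 4: growth of $D_\ell$.} We show that almost surely, as $\ell\to\infty$,
\begin{equation}\label{eq:D}
D_\ell=\begin{cases}
\big(\csc\frac{\pi}{2\tau}+o(1)\big)\log S_\ell,&\frac12<\tau\le1,\\[2pt]
\big(\frac1{4\pi}+o(1)\big)\log^2S_\ell,&\tau=\frac12,\\[2pt]
\ell^{\,1-2\tau+o(1)},&0\le\tau<\frac12.
\end{cases}
\end{equation}
If $\tau<1/2$, then $\E W<\infty$, and the $i$th term of $D_\ell$ lies between $\frac12S_{i-1}^{-\tau}$ and $W_iS_{i-1}^{-\tau}$. The claim follows from \eqref{eq:S} and the strong law for $\sum W_i$, by summing over dyadic blocks of indices.

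Let $\tau\ge1/2$. The variable $W-1$ is a $\mathrm{Poisson}(1)$ sum of independent terms with a regularly varying tail. Its tail is therefore asymptotic to that of one term \citep{egv79}:
\[
\Prob(W>t)\sim\sqrt{2/\pi}\;t^{-1/(2\tau)}.
\]
Given the past, the $i$th term of $D_\ell$ has mean $f_\tau(S_{i-1})$, where
\[
f_\tau(s)=\E\log(1+W/s^\tau)=\int_0^\infty\frac{\Prob(W>s^\tau t)}{1+t}\,dt .
\]
For $\tau>1/2$, apply dominated convergence and the identity $\int_0^\infty t^{-\beta}(1+t)^{-1}dt=\pi\csc(\pi\beta)$, with $\beta=1/(2\tau)$. For $\tau=1/2$, the range $s^{-1/2}\le t\le1$ gives the leading term, and the rest is $O(s^{-1/2})$. As $s\to\infty$, we obtain
\begin{equation}\label{eq:f}
f_\tau(s)\sim\sqrt{\frac{2\pi}{s}}\,\csc\frac{\pi}{2\tau}\quad\big(\tau>\tfrac12\big),
\qquad
f_{1/2}(s)\sim\frac{\log s}{\sqrt{2\pi s}}.
\end{equation}
In both cases, for $s\ge1$,
\[
\E\log^2(1+W/s^\tau)\le\frac{C}{\sqrt s}\int_0^\infty\frac{\log(1+t)}{1+t}\,t^{-1/(2\tau)}\,dt\le C'f_\tau(s).
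\]
Let $G_\ell^\tau=\sum_{i=1}^{\ell-1}f_\tau(S_i)$. Then $D_\ell-\log W_1-G_\ell^\tau$ is a square-integrable martingale with predictable variation at most $C'G^\tau_\ell$. Almost surely, it converges if $G^\tau_\ell$ stays bounded, and it is $o(G^\tau_\ell)$ otherwise \citep[Chapter~12]{williams91}.

Apply this first with $\tau=1$, on the same trees. Then $W=X$, and $D_\ell$ telescopes to $\log S_\ell$, which diverges. Hence $G^1_\ell\sim\log S_\ell$. For $\tau>1/2$, \eqref{eq:f} now gives
\[
D_\ell\sim G_\ell^\tau\sim\csc\frac{\pi}{2\tau}\;G^1_\ell .
\]
For $\tau=1/2$, the increments $f_1(S_i)$ of $G^1$ tend to zero, so
\[
f_{1/2}(S_i)\sim\frac{f_1(S_i)\log S_i}{2\pi}\sim\frac{(G^1_{i+1})^2-(G^1_i)^2}{4\pi}.
\]
Summing gives $D_\ell\sim G_\ell^{1/2}\sim(G_\ell^1)^2/(4\pi)$. This proves \eqref{eq:D}.

\emph{Step 5: the cost.} By Step~2, $\log m/\log N\to a$ in probability. Combining \eqref{eq:path} and \eqref{eq:D} with Step~2, a fraction $1-o(1)$ of the close pairs satisfy, with probability tending to one,
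\[
\log R=\begin{cases}
\big((1-a)\tau+a\csc\frac{\pi}{2\tau}-a+o(1)\big)\log N,&\frac12<\tau\le1,\\[2pt]
\big(\frac{a^2}{4\pi}+o(1)\big)\log^2N,&\tau=\frac12,\\[2pt]
N^{a(1/2-\tau)+o(1)},&0\le\tau<\frac12.
\end{cases}
\]
If $U(s_-<R\le s_+)\to1$, Lemma~\ref{lem:is} shows that eventually $s_-/2\le K_\epsilon\le\lceil4s_+/\epsilon^2\rceil$. Thus $\log K_\epsilon$ has the same asymptotics as $\log R$. \qed

\end{document}
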